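# On the Price of the Triangle Inequality in Quasimetric Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasimetric embedding predicts asymmetric distances through a latent space on which the triangle inequality holds by construction. Such embeddings can be universal, which suggests that the constraint costs nothing. We prove that its cost can be exponential, whatever the architecture. There are $n$-point quasimetrics that a clipped dot product computes exactly in constant dimension, with $O(\log n)$ bits per point, but for which every quasimetric embedding needs $n^{1/2-\varepsilon}$ bits per point or $n^{1-\varepsilon}$ bits of head parameters. This holds at any prescribed distortion, and even if the triangle inequality is enforced only approximately. A polynomial lower bound survives with real latents of unlimited precision.

We also show that the cost can be avoided on graphs of low treewidth and on planar graphs, where common heads need dimension $\Omega(n)$. A new parameter-free head, the Nested Quasimetric Embedding, represents every quasimetric of treewidth $t$ exactly in dimension $O(t\log n)$. It represents planar quasimetrics of polynomial aspect ratio with distortion $1+\varepsilon$ in polylogarithmic dimension.

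## 1 Introduction

The cost of reaching a goal is rarely the cost of returning, but optimal costs always obey the triangle inequality. There are two main ways to model such *quasimetrics*. One is to fit an unconstrained predictor, such as a dot product of two encodings (Schaul et al., 2015). The other is to encode points into a latent space and apply a *head* that is a quasimetric on that whole space (Pitis et al., 2020).

Wang and Isola (2022a) made the theoretical case for the second approach. They showed that many unconstrained learners can violate the triangle inequality arbitrarily badly. They also introduced the Poisson Quasimetric Embedding (PQE), which never violates it and approximates every finite quasimetric. Metric Residual Networks (MRN; Liu et al., 2023) and Interval Quasimetric Embeddings (IQE; Wang and Isola, 2022b) followed, and such heads are now used in goal-conditioned reinforcement learning (Wang et al., 2023).

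The universality proofs behind these models use at least one latent coordinate for each point of the space. In applications, the latent dimension is far smaller than the number of points. This leaves a basic question open: *if a quasimetric has a compact unconstrained representation, does it have a compact quasimetric embedding?* A positive answer would mean that a well-designed head gives the triangle inequality for free.

Our contributions are as follows.

- We prove that no such head exists. The gap is $O(\log n)$ against $n^{1/2-\varepsilon}$ bits, and constant against polynomial size in real arithmetic (Theorem 3.1).
- We deduce that universal posets and isometric-universal graphs can need exponentially longer vertex names than the corresponding labeling schemes (Corollary 3.2).
- We introduce a head that avoids the cost for low treewidth and for planar graphs (Theorems 4.4 and 4.5). On these classes it is exponentially more compact than PQE-LH, IQE and MRN (Proposition 4.1).

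## 2 Preliminaries on Quasimetrics and Architectures

A **quasimetric space** $(\mathcal X,d)$ has $d(x,y)=0$ exactly when $x=y$, and $d(x,z)\le d(x,y)+d(y,z)$. Our spaces are finite, with at least two points and finite nonnegative distances. A space has *treewidth at most $t$*, or is *planar*, if $d$ is the shortest-path distance of a positively weighted digraph on $\mathcal X$ whose underlying graph has that property. Its *aspect ratio* is the largest distance divided by the smallest positive one. As usual, a *latent* quasimetric may vanish on distinct latents. Logarithms are in base 2.

We use the two quality measures of Wang and Isola (2022a).

**Definition 2.1 (Distortion and Violation).** For a predictor $\hat d\ge0$ and a set $S$ of ordered pairs of distinct points,
$$\mathrm{dis}_S(\hat d)=\Big(\max_S \hat d/d\Big)\Big(\max_S d/\hat d\Big).$$
This is $\infty$ if $\hat d$ vanishes somewhere on $S$. When $S$ is not specified, it consists of all such pairs. The violation $\mathrm{vio}(D)$ of a function $D\colon\mathcal Z^2\to[0,\infty)$ is the least $K\ge1$ with $D(u,w)\le K\,(D(u,v)+D(v,w))$ for all $u,v,w\in\mathcal Z$. It is $\infty$ if no such $K$ exists.

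**Definition 2.2 (Architecture).** An *architecture* is a latent set $\mathcal Z$ with a family of heads $D_\theta\colon\mathcal Z^2\to[0,\infty)$, $\theta\in\Theta$. A *model* consists of a head and an arbitrary encoder $f\colon\mathcal X\to\mathcal Z$. It predicts $\hat d(x,y)=D_\theta(f(x),f(y))$.

- A *$(b,P)$-bit architecture* has $|\mathcal Z|\le2^b$ and $|\Theta|\le2^P$. Its heads are arbitrary functions.
- A *real architecture of size $T$* has $\mathcal Z=\mathbb R^s$ and real parameter vectors $\theta$. One circuit with at most $T$ nodes, inputs included, computes $D_\theta(u,v)$. It may use real constants and the gates $+,-,\times,\div,\sqrt{\cdot},\max,\min,\mathrm{sign}$.

The first notion covers any head whose latents and parameters are stored at finite precision. The second covers ReLU networks and Euclidean norms at infinite precision. Quasimetric embeddings have $\mathrm{vio}(D_\theta)=1$.

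## 3 Theoretical Analysis of Arbitrary Quasimetric Embeddings

**Overview.** We describe a simple reachability rule that is almost transitive. On a random sample of states it is exactly transitive, and so defines a quasimetric. We then show that a compact embedding of the sample would extend to all states, where transitivity fails. All proofs are in the appendix.

### 3.1 A Hard Family

Fix $\varepsilon\in(0,1/2)$ and let $n$ be large. Put $m=\lceil21/\varepsilon\rceil$, and let $Q$ be the least even integer with $Q\ge n^{4/m}$. Let $V=\{1,\dots,Q\}^m$ and $N=|V|$, so that $n^4\le N=(1+o(1))n^4$.

For an integer $R\ge1$, a *ray* is a triple $(p_1,p_2,p_3)\in V^3$ with
$$p_2-p_1=p_3-p_2,\qquad \|p_2-p_1\|^2=R.$$
Choose $R$ to maximize the number of rays. This is the sphere construction of Behrend (1946), used as in Ruzsa and Szemerédi (1978).

A *state* $(i,p)$ consists of a time $i\in\{1,2,3\}$ and a position $p\in V$. Define
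$$(i,p)\prec(j,q)\iff\|p-q\|^2\le R_{ij},$$
where $R_{12}=R_{23}=R$, $R_{13}=4R-1$, and all other $R_{ij}$ equal $-1$. By the parallelogram law, two steps of squared length at most $R$ add up to squared length at most $4R$, with equality only along a ray. Rays are therefore the only failures of transitivity.

Draw $n$ independent uniform positions for each time. A ray appears among the sampled states with probability at most $n^3/N$, since there are at most $N^2$ rays. A state is repeated with probability at most $3n^2/N$. Condition on neither event, and let $\mathcal X$ be the set of $3n$ sampled states. For any $M>2$, set
$$d(x,x)=0,\qquad d(x,y)=1\ \text{ if }x\prec y,\qquad d(x,y)=M\ \text{ otherwise}.$$
Since $\prec$ is transitive on $\mathcal X$, this is a quasimetric.

A pair $((i,p),(j,q))\in\mathcal X^2$ with $i<j$ is *critical* if some ray has $p_i=p$ and $p_j=q$. Let $E$ be the set of critical pairs. We will see that, with high probability, $|E|\ge n^{2-\varepsilon}$ and each of the three choices of $(i,j)$ accounts for about a third of $E$. Critical pairs from time 1 to time 3 have distance $M$, and the others have distance 1. The constant predictor 1 is thus exact on about two thirds of $E$.

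### 3.2 Failure of All Compact Embeddings

**Theorem 3.1 (Price of the Triangle Inequality).** Fix $\varepsilon\in(0,1/2)$ and $\delta>0$. Let $M>2$ be arbitrary, possibly depending on $n$. The random space above has the following properties.

**(a)** There are always $f,g\colon\mathcal X\to\{-n,\dots,n\}^{m+4}$ such that
$$d(x,y)=\min\big(M,\ \max(1,\ M\langle f(x),g(y)\rangle)\big)\qquad\text{for all }x\ne y.$$

**(b)** Take any $(n^{1/2-\varepsilon},\,n^{1-\varepsilon})$-bit architecture. With probability $1-o(1)$, every model of this architecture satisfies
$$\mathrm{dis}_S(\hat d)\cdot\mathrm{vio}(D_\theta)\ \ge\ M/2\qquad\text{for every }S\subseteq E\text{ with }|S|\ge(\tfrac23+\delta)|E|.$$

**(c)** There are absolute constants $\varepsilon_0,c>0$ such that, for $\varepsilon\le\varepsilon_0$, the conclusion of (b) holds for any real architecture of size at most $n^c$.

The encoder and the head parameters may be chosen with full knowledge of $d$. The failure is therefore independent of the training algorithm and the amount of data. Since $M$ is arbitrary, no prescribed distortion or violation is enough.

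The exponent for the head in (b) is optimal. With $O(n\log n)$ parameter bits a head can store all of $\mathcal X$, and a latent then only needs to be an index. For the latents, $3n$ bits suffice with no parameters: encode $x$ by the set $\{y:y\preceq x\}$ and let the head test inclusion. We do not know where between $1/2$ and $1$ the optimal latent exponent lies.

**Why embeddings fail.** The dot product in (a) violates the triangle inequality along rays. This does no harm, because no ray was sampled. A quasimetric head has to be valid on all latents, so no assignment of latents to *all* states can get the three pairs of a ray right. The proof shows that a model with short latents is nearly determined by its values at a few anchor points. It therefore cannot do noticeably better on the sample than on the whole grid.

### 3.3 Consequences

**Learning.** The representations in (a) are specified by assigning a state to each point, which gives $2^{O(n\log n)}$ predictors. By a union bound, with high probability, any of them that fits $O(\delta^{-1}n\log n)$ random critical pairs is exact on a $1-\delta$ fraction of $E$. A compact quasimetric embedding that is shown *every* distance is no more accurate on $E$ than the constant predictor, up to $\delta+o(1)$.

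**Universal structures.** A labeling scheme assigns strings to the elements of each member of a family, so that a fixed decoder recovers the order relation or distance of two elements from their strings. A universal structure with $2^b$ elements gives $b$-bit labels. The converse fails exponentially.

**Corollary 3.2 (Labels versus Universal Structures).** Fix $\varepsilon\in(0,1/2)$. For large $n$:

1. There is a family of $3n$-element posets with $5\log n$-bit labels such that any poset containing them all as induced subposets has more than $2^{n^{1/2-\varepsilon}}$ elements.
2. There is a family of undirected graphs on $3n+2$ vertices with $5\log n$-bit distance labels such that any graph containing them all isometrically has more than $2^{n^{1/2-\varepsilon}}$ vertices.

## 4 Nested Quasimetric Embeddings (NQEs)

Theorem 3.1 shows that compact embeddings must rely on more than the existence of a short formula for $d$. We now turn to the two kinds of structure that appear in Wang and Isola (2022a): low treewidth, and planar worlds with one-way passages.

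### 4.1 Coordinatewise Heads Are Not Enough

Call a head $D$ on $\mathbb R^s$ *coordinatewise* if $\omega\le D\le2s^2\omega$, where
$$\omega(u,v)=\max_j\max\big(\omega_j(u_j-v_j),\ \omega'_j(v_j-u_j)\big)$$
for some nondecreasing functions $\omega_j,\omega_j'\ge0$. PQE-LH, both variants of IQE, and MRN (as a function of its final features) are coordinatewise.

**Proposition 4.1 (Failure of Coordinatewise Heads).** For every $p\ge2$ and every $K$, there is a planar quasimetric of treewidth at most 3 on $4p+2$ points on which every model with a coordinatewise head of dimension $s<p/2$ has distortion at least $K$.

This is a weighted form of Kelly's (1981) planar posets of large dimension. Avoiding it requires a head that can take a *minimum* over routes. A minimum of quasimetrics, however, is usually not a quasimetric.

### 4.2 Clipping a Quasimetric

The minimum becomes safe when it is paired with a suitable maximum.

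**Lemma 4.2 (Clipping).** Let $L$ and $D'$ be latent quasimetrics. Let $U\ge0$ satisfy, for all $u,v,w$,
$$U(u,w)\le L(u,v)+U(v,w),\qquad U(u,w)\le U(u,v)+L(v,w).\tag{1}$$
Then $\max(L,\min(U,D'))$ is a latent quasimetric.

One should think of $U$ as the length of a route through a landmark. Then $L$ is the lower bound obtained by comparing distances to that same landmark.

### 4.3 General NQE Formulation

For $a,b\in\mathbb R^2$, let $\sigma(a,b)=\max(0,\,b_1-a_1,\,b_2-a_2)$. A *block* of width $k$ is a pair $u=(A,B)$ of $k$-tuples of points in $\mathbb R^2$, called its *exits* and *entrances*. For blocks $u=(A,B)$ and $u'=(A',B')$, put
$$U(u,u')=\min_{a\in A,\,b'\in B'}\sigma(a,b'),$$
$$L(u,u')=\max\Big(\max_{a'\in A'}\min_{a\in A}\sigma(a,a'),\ \ \max_{b\in B}\min_{b'\in B'}\sigma(b,b')\Big).$$

**Definition 4.3 (NQE).** A *chain* of depth $h$ is a sequence of $h$ blocks. Given two chains, let $L_l$ and $U_l$ be the values of $L$ and $U$ on their $l$-th blocks. Their distance is $D_1$, where
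$$D_{h+1}=0,\qquad D_l=\max\big(L_l,\ \min(U_l,\ D_{l+1})\big).$$
An NQE latent consists of one or more chains, each with $4hk$ coordinates. The head returns the largest of the distances between corresponding chains.

This head is a latent quasimetric on the entire Euclidean latent space (Appendix B.2). It has no parameters, and it is continuous, piecewise linear and positively homogeneous.

### 4.4 Theoretical Guarantees

**Theorem 4.4 (Low Treewidth).** Every $n$-point quasimetric of treewidth at most $t$ is represented exactly by an NQE of dimension $8(t+1)\lceil\log n\rceil$.

**Theorem 4.5 (Planar Quasimetrics).** Let $0<\varepsilon\le1$. Every $n$-point planar quasimetric of aspect ratio at most $\Phi$ has an NQE with distortion at most $1+\varepsilon$ and dimension $O(\varepsilon^{-1}\log^3n\,\log(2\Phi))$.

In both theorems the head depends only on the stated parameters. For comparison, the PQE guarantee is distortion $O(t\log^2n)$ in dimension $O(n^3)$. The exact IQE and MRN representations use dimension $n$, which is optimal for them up to a constant factor by Proposition 4.1.

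Theorem 4.4 also ties sample complexity to treewidth. If edge lengths are polynomially bounded integers, so are the latent coordinates in its proof. There are $2^{O(nt\log^2n)}$ encoders of this kind. With high probability, any of them that fits $O(\delta^{-1}nt\log^2n)$ random pairs is exact on a $1-\delta$ fraction of all pairs. It always has violation 1.

## 5 Related Work

**Quasimetric embeddings.** The PQE analysis builds on embeddings into mixtures of quasipartitions by Mémoli et al. (2018). An and Filtser (2026) improve the distortion of these to $O(t\log n)$, and Kawarabayashi and Sidiropoulos (2021) obtain $O(\log^3n)$ for planar quasimetrics. These works do not give low dimension. Gokhale et al. (2026) represent reachability by dot products whose dimension is controlled by treewidth, without enforcing transitivity on the latent space.

**Labelings and embeddings.** Filtser et al. (2020) separate distance labels from embeddings into the particular space $\ell_\infty$. Theorem 3.1 applies to every host space. Its validity at every distortion is special to asymmetry, since any $n$-point metric embeds into $\ell_\infty$ with dimension $O(\log^2n)$ and distortion $O(\log n)$ (Matoušek, 1996).

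**Universal posets and graphs.** Bonamy et al. (2021) and Esperet et al. (2021) point out that labeling schemes do not automatically yield universal posets or isometric-universal graphs. For the family of all posets, both problems need $\Theta(n)$ bits, and recent work concerns the constant (Bastide et al., 2025; Balogh et al., 2026). We know of no earlier exponential separation for either problem.

**Techniques.** The closest lower bound is that of Fox and Zhao (2021). They use Ruzsa–Szemerédi graphs to show that approximate triangle-free homomorphic images must be large. Their construction gives each vertex an independent bit for every triangle, whereas our points must have logarithmic descriptions. Our anchor argument adapts the sampling method for dense constraint problems of Goldreich et al. (1998) and Alon et al. (2003).

Theorem 4.4 uses the separator labels of Gavoille et al. (2004). Esperet et al. (2021) turned those labels into isometric-universal graphs in the undirected, unweighted case. Theorem 4.5 uses the decomposition behind Thorup's (2004) planar distance labels. The new ingredients are the clipping head and a way of sparsifying path labels that keeps them Lipschitz.

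## 6 Implications

Universality does not make the triangle inequality free. Wang and Isola (2022a) showed that unconstrained models can fail to learn the constraint. Theorem 3.1 shows that models which build it in can fail to represent distances that unconstrained models express in constant dimension. Neither approach dominates, and no new head can change this.

On planar and low-treewidth spaces, the obstacle lies in the coordinatewise form of common heads, and nesting removes it. Our guarantees concern representation and sample size. We have not shown that gradient descent finds these encoders. Other open questions are the optimal latent exponent in Theorem 3.1 and the extension of Theorem 4.5 to graphs that exclude a minor.

# Appendix

## A Proofs for Section 3

### A.1 Theorem 3.1(a): The Dot Product

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and set
$$f(i,p)=(p,\ \|p\|^2,\ e_i),\qquad g(j,q)=\big(-2q,\ 1,\ (\|q\|^2-R_{ij})_{i=1}^3\big).$$
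Their inner product is the integer $\|p-q\|^2-R_{ij}$. It is at most 0 if $(i,p)\prec(j,q)$, and at least 1 otherwise. All entries have size $O(mQ^2)=o(n)$. ∎

### A.2 Theorem 3.1(b): Finite Precision

**Proof strategy.**

1. Show that critical pairs are plentiful.
2. Turn a model into three relations on latents that contain no triangle.
3. Replace its encoder by one that is defined on all states and described by few anchors.
4. Take a union bound over these descriptions.

We work with the unconditioned sample $(p_{it})$, where $i\le3$ and $t\le n$. This suffices because the conditioning event has probability $1-o(1)$.

**Step 1: Critical pairs.** There are $2^{-m}N^2$ pairs $(p_1,p_3)\in V^2$ with an integer midpoint, and at least half of them have $p_1\ne p_3$. The squared step length takes at most $mQ^2/4$ positive values. So the number of rays is $\rho N^2$, where
$$\rho\ge\frac{2^{1-m}}{mQ^2}\ge n^{-9/m}$$
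for large $n$. Put $\gamma=n^{-10/m}$, so that $\gamma=o(\rho)$.

For $i<j$, let $E_{ij}\subseteq V^2$ consist of the pairs $(p_i,p_j)$ taken from rays. Any two entries determine a ray. Hence $|E_{ij}|=\rho N^2$, and each pair in $E_{ij}$ belongs to exactly one ray.

For a triple $W=(W_{12},W_{23},W_{13})$ of subsets of $V^2$, define
$$Y_W=n^{-2}\sum_{i<j}\#\{(t,t'):(p_{it},p_{jt'})\in W_{ij}\}.$$
Its mean is $N^{-2}\sum|W_{ij}|$. Changing one of the $3n$ positions changes it by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big[\,|Y_W-\mathbb EY_W|>\gamma\,\big]\le2\exp(-\gamma^2n/6).\tag{2}$$
Apply this with one $E_{ij}$ at a time and the other two sets empty. With probability $1-o(1)$, the number of critical pairs of each type lies between $(\rho-\gamma)n^2$ and $(\rho+\gamma)n^2$.

**Step 2: Rules.** A *rule* is a triple of relations $C_{12},C_{23},C_{13}\subseteq\mathcal Z^2$ such that no $z_1,z_2,z_3$ have $(z_i,z_j)\in C_{ij}$ for all $i<j$. A head of finite violation and a threshold $\tau>0$ give the rule
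$$C_{12}=C_{23}=\{D_\theta\le\tau\},\qquad C_{13}=\{D_\theta>2\,\mathrm{vio}(D_\theta)\,\tau\}.\tag{3}$$
For an assignment $z=(z_{it})$ of latents to the sample, let
$$\mathrm{val}(z)=n^{-2}\sum_{i<j}\#\{(t,t'):(p_{it},p_{jt'})\in E_{ij},\ (z_{it},z_{jt'})\in C_{ij}\}.$$
We will prove that, with probability $1-o(1)$,
$$\mathrm{val}(z)\le2\rho+2\gamma\qquad\text{for every rule (3) and every }z.\tag{4}$$

This implies (b). Suppose $\mathrm{dis}_S(\hat d)\,\mathrm{vio}(D_\theta)<M/2$ for some $S\subseteq E$, and take $\tau=\max_S\hat d/d$. Pairs of $S$ at distance 1 have $\hat d\le\tau$. Pairs of $S$ at distance $M$ have
$$\hat d\ge M\tau/\mathrm{dis}_S(\hat d)>2\,\mathrm{vio}(D_\theta)\,\tau.$$
So every pair of $S$ is counted by $\mathrm{val}$, and
$$\frac{|S|}{|E|}\le\frac{2\rho+2\gamma}{3\rho-3\gamma}=\frac23+o(1).$$

**Step 3: Anchors.** Fix a rule and a total order on $\mathcal Z$. Write $E_{ji}$ and $C_{ji}$ for the reversed relations.

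An *anchor list* for time $i$ consists of $k$ elements of $V\times\mathcal Z$ for each of the two times $j\ne i$. The *score* of $(p,u)\in V\times\mathcal Z$ is the number of anchors $(q,v)$, of either time $j$, with $(p,q)\in E_{ij}$ and $(u,v)\in C_{ij}$. The list defines a map $\psi_i\colon V\to\mathcal Z$, which sends $p$ to the first latent $u$ of maximum score.

Say that the rule has *capacity at most $\beta$* if the following holds for every time $i$ and any $2n$ latents placed at the other times: as $u$ ranges over $\mathcal Z$, the vector recording which of them are related to $u$ takes at most $2^\beta$ values.

**Lemma A.1 (Anchors).** Suppose the rule has capacity at most $\beta$, and let $k=\lceil72(\beta+1)/\gamma^2\rceil$. For every sample and every assignment $z$, there are three anchor lists such that the assignment $z'_{it}=\psi_i(p_{it})$ has $\mathrm{val}(z')\ge\mathrm{val}(z)-\gamma$.

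*Proof.* We replace the latents at times $i=1,2,3$ in turn, losing at most $\gamma/3$ each time. Let $z$ be the current assignment. Put
$$w_t(p,u)=\sum_{j\ne i}\mathbf 1\big[(p,p_{jt})\in E_{ij},\ (u,z_{jt})\in C_{ij}\big]\in[0,2],\qquad F=\frac1n\sum_{t=1}^n w_t.$$
Then $\mathrm{val}(z)$ equals $\frac1n\sum_tF(p_{it},z_{it})$ plus a term that does not involve time $i$.

Draw $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,n\}$. Use the pairs $(p_{jt_l},z_{jt_l})$, $j\ne i$, as anchors. The score divided by $k$ is $\hat F=\frac1k\sum_lw_{t_l}$. Let
$$\Delta(p)=\max_u|\hat F(p,u)-F(p,u)|.$$
For fixed $p$, this is the largest absolute value among at most $2^\beta$ centered random variables. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $1/k$. The maximal inequality for such variables gives
$$\mathbb E\,\Delta(p)\le\sqrt{2(\beta+1)/k}\le\gamma/6.$$
Fix anchors with $\frac1n\sum_t\Delta(p_{it})\le\gamma/6$. Since $\psi_i(p)$ maximizes $\hat F(p,\cdot)$,
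$$F(p_{it},\psi_i(p_{it}))\ge F(p_{it},z_{it})-2\Delta(p_{it}).$$
Averaging over $t$ bounds the loss by $\gamma/3$. ∎

**Step 4: Counting.** A rule and three anchor lists determine a *pattern* $W$, given by
$$W_{ij}=\{(p,q)\in E_{ij}:(\psi_i(p),\psi_j(q))\in C_{ij}\}.$$
The assignment in Lemma A.1 has $\mathrm{val}(z')=Y_W$. By the definition of a rule, each ray contributes at most two pairs to $W$. Hence $\mathbb EY_W\le2\rho$ for every fixed pattern.

Let $\mathcal W$ be the set of patterns from all rules (3) and all anchor lists. This set does not depend on the sample. By (2) and Lemma A.1, statement (4) holds with probability $1-o(1)$ provided that
$$\log|\mathcal W|=o(\gamma^2n).\tag{5}$$

Now let $b=n^{1/2-\varepsilon}$ and $P=n^{1-\varepsilon}$. We may take $\beta=b$. As $\tau$ increases, each of the two relations in (3) changes at most $4^b$ times. So there are at most $2^P(2\cdot4^b+1)$ rules. There are at most $(N2^b)^{6k}$ triples of anchor lists. Therefore
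$$\log|\mathcal W|\le P+2b+2+6k(b+\log N)=O\big(n^{1-\varepsilon}+n^{1-2\varepsilon+20/m}\big).$$
Since $20/m<\varepsilon$ and $\gamma^2n=n^{1-20/m}$, this proves (5). ∎

### A.3 Theorem 3.1(c): Unlimited Precision

We use two standard facts. Consider $\ell$ real polynomials of degree at most $\Delta$ in $\nu$ variables, with $\ell,\Delta\ge2$.

- **Sign patterns** (Pollack and Roy, 1993). The polynomials realize at most $(\ell\Delta)^{O(\nu)}$ sign vectors.
- **Quantifier elimination** (Renegar, 1992). Take a Boolean combination of sign conditions on the polynomials, preceded by at most two blocks of quantifiers. It has a quantifier-free equivalent in which the number and the degrees of the polynomials are at most $(\ell\Delta)^{O(\nu^3)}$.

Steps 1 and 2 are unchanged. We must make the maps $\psi_i$ well defined, bound the capacity, and prove (5). All exponents $O(1)$ below are absolute constants.

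**Closed rules.** Introduce one variable for each gate of the circuit. Correct evaluation is expressed by $O(T)$ sign conditions of degree at most 2. Eliminate these variables. The relations $D_\theta(u,v)\le\tau$ and $D_\theta(u,v)>\tau'$ are then described by $2^{T^{O(1)}}$ polynomials of degree $2^{T^{O(1)}}$ in $(\theta,\tau,\tau',u,v)$.

Write both descriptions as unions of intersections of conditions $h=0$ and $h>0$. For $\eta>0$, replace each $h>0$ by $h\ge\eta$, and restrict latents to the cube $\mathcal Z_\eta=[-1/\eta,1/\eta]^s$. This shrinks each rule (3) to a rule of closed relations on a compact set. Any given assignment lies in $\mathcal Z_\eta$ and keeps its value once $\eta$ is small. It therefore suffices to prove (4) for all the shrunken rules simultaneously.

For a shrunken rule, the score is a finite sum of indicators of closed sets. Its maximizers form a nonempty compact set, which has a lexicographically first element. This defines $\psi_i$, and Lemma A.1 applies.

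**Capacity.** The sign-pattern bound, applied in the variable $u$, gives $\beta=(T\log n)^{O(1)}$. Hence $k=(T\gamma^{-1}\log n)^{O(1)}$.

**Patterns.** Fix the anchor positions, in one of $N^{6k}$ ways. The remaining data are $\theta,\tau,\tau',\eta$ and the anchor latents. They form a vector $\xi$ of $O(kT)$ real numbers.

For $(p,q)\in E_{ij}$, the statement $(p,q)\in W_{ij}$ says the following. There exist $u,v\in\mathcal Z_\eta$ with $(u,v)\in C_{ij}$ such that, for all $u',v'\in\mathcal Z_\eta$, $u'$ is not preferred to $u$ at $p$ and $v'$ is not preferred to $v$ at $q$. Here "preferred" means having a higher score, or an equal score and an earlier lexicographic position.

Comparisons of scores are Boolean functions of the relations to the anchors. So this formula has two quantifier blocks, $O(kT)$ variables, and $k\,2^{T^{O(1)}}$ polynomials of degree $2^{T^{O(1)}}$. Quantifier elimination leaves $2^{(kT)^{O(1)}}$ polynomials in $\xi$, with degrees bounded in the same way.

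There are at most $3N^2$ such statements, and the signs of all their polynomials determine $W$. The sign-pattern bound gives
$$\log|\mathcal W|\le(kT\log N)^{O(1)}\le(T\gamma^{-1}\log n)^{C}$$
for an absolute constant $C\ge1$. Take $c=1/(4C)$, and choose $\varepsilon_0$ so that $m\ge100C$. Then $\log|\mathcal W|\le n^{0.35+o(1)}$, while $\gamma^2n\ge n^{0.8}$. This proves (5). ∎

### A.4 Corollary 3.2: Universal Structures

Take $M=3$ and consider all possible spaces $\mathcal X$. Label each point by its state. Since $3N+2=O(n^4)$, labels of $5\log n$ bits suffice, with two to spare.

For part 1, use the posets $(\mathcal X,\prec)$. On a poset that contains them all, let $D(u,v)$ be 0 if $u=v$, 1 if $u<v$, and 3 otherwise. This single head has violation 1 and represents every $\mathcal X$ with distortion 1. Since $1<M/2$, Theorem 3.1(b) gives the size bound.

For part 2, join $x$ and $y$ whenever $x\prec y$. Add a vertex adjacent to all points of times 1 and 2, and a vertex adjacent to all points of times 2 and 3. Join the two new vertices.

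Nonadjacent points of times 1 and 3 have no common neighbor, by transitivity, so they are at distance 3. All other nonadjacent pairs are at distance 2. The labels therefore determine all distances, and the graph distance equals $d$ on $E$. Given a graph that contains all these graphs isometrically, use its distance capped at 3 as the head, and apply Theorem 3.1(b) with $S=E$. ∎

## B Proofs for Section 4

### B.1 Proposition 4.1: Coordinatewise Heads

We first check the examples.

- PQE-LH is $\sum_i\alpha_i\big(1-\exp(-\sum_j(u_{ij}-v_{ij})^+)\big)$. It lies between the maximum and the sum of the $s$ terms $\alpha_i(1-\exp(-(u_{ij}-v_{ij})^+))$.
- Each IQE component is the measure of a union of intervals of lengths $(v_j-u_j)^+$. So both variants lie between $1/s$ and $s$ times $\max_j(v_j-u_j)^+$.
- MRN adds a Euclidean distance on some coordinates to $\max_j(u_j-v_j)^+$ on the others. It lies between 1 and $\sqrt s+1$ times its largest single-coordinate term.

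Take directed paths $w_0\to\dots\to w_p$ and $z_p\to\dots\to z_0$. For $1\le i\le p$, add vertices $a_i,b_i$ and edges
$$a_i\to w_i,\qquad a_i\to z_{i-1},\qquad w_{i-1}\to b_i,\qquad z_i\to b_i.$$
Give all these edges length 1, and add their reverses with length $M=Kp^3$. Then $d(a_i,b_j)\le p$ for $i\ne j$, while $d(a_i,b_i)\ge M$.

The underlying graph is a subdivision of the graph that joins $\{w_{i-1},z_{i-1}\}$ completely to $\{w_i,z_i\}$ for each $i$. That graph is a sequence of nested 4-cycles, so it is planar. Consecutive pairs form bags of size 4, so the treewidth is at most 3.

We now use the argument of Dushnik and Miller (1941). Let $\tau=\max_{i\ne j}\hat d(a_i,b_j)$, and suppose that $\hat d(a_i,b_i)>2s^2\tau$ for every $i$. Then for each $i$, one of the $2s$ terms of $\omega$ exceeds $\tau$ on $(a_i,b_i)$. As $2s<p$, two indices $i\ne j$ use the same term.

In the coordinate of that term, the differences for $(a_i,b_i)$ and $(a_j,b_j)$ have the same sum as those for $(a_i,b_j)$ and $(a_j,b_i)$. By monotonicity, the term exceeds $\tau$ on one of the latter pairs. This contradicts the choice of $\tau$.

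So $\hat d(a_i,b_i)\le2s^2\tau$ for some $i$, and the distortion is at least $M/(2s^2p)\ge K$. ∎

### B.2 Lemma 4.2 and Validity of NQEs

Let $D=\max(L,\min(U,D'))$. Clearly $D(u,u)=0$. Put $\Sigma=D(u,v)+D(v,w)$. Since $L\le D$, we have $L(u,w)\le\Sigma$. There are three cases.

- If $U(u,v)\le D'(u,v)$, then $U(u,w)\le U(u,v)+L(v,w)\le\Sigma$.
- If $U(v,w)\le D'(v,w)$, then $U(u,w)\le L(u,v)+U(v,w)\le\Sigma$.
- Otherwise, $D'(u,w)\le D'(u,v)+D'(v,w)\le\Sigma$.

In each case $D(u,w)\le\Sigma$. ∎

For blocks, $L$ is the maximum of two one-sided Hausdorff distances for the quasimetric $\sigma$, so it is a latent quasimetric. To check (1), let an exit $a'$ of $v$ and an entrance $b$ of $w$ attain $U(v,w)$. Some exit $a$ of $u$ has $\sigma(a,a')\le L(u,v)$. Hence
$$U(u,w)\le\sigma(a,b)\le L(u,v)+U(v,w).$$
The second inequality follows in the same way from the entrances. By induction each $D_l$ is a latent quasimetric, and so is a maximum over chains.

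### B.3 Basic Layers

A *layer* assigns a block to each point under consideration. We write $L(x,y)$ and $U(x,y)$ for the resulting values. Repeating exits or entrances changes neither, so blocks can be padded to a common width.

Let $H$ be twice an upper bound on $d$. Let $e$ be either $d$ or $\min(d,r)$ for some $0<r\le H$. In both cases $e$ is a quasimetric. Distances to and from a set are minima over that set.

**Hub layer.** Given nonempty sets $S_1,\dots,S_k\subseteq\mathcal X$, give $x$ the exits $(iH-e(x,S_i),-iH)$ and the entrances $(iH+e(S_i,x),-iH)$. An exit and an entrance with different indices have $\sigma\ge H$. Matching equal indices therefore gives
$$U(x,y)=\min_i\big(e(x,S_i)+e(S_i,y)\big),\qquad L(x,y)\le e(x,y).$$
The second bound uses $e(x,S_i)-e(y,S_i)\le e(x,y)$ and $e(S_i,y)-e(S_i,x)\le e(x,y)$.

**Split layer.** Given a partition, give points of its $i$-th part the exit $(iH,-iH)$ and the entrance $(iH+H,-iH)$. Within a part, $L=0$ and $U=H$. Between parts, $L\ge H$.

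**Cap layer.** Give every point the exit $(0,0)$ and the entrance $(r,0)$. Then $L=0$ and $U=r$.

**Lemma B.1 (Evaluating a Chain).** Let layer $j>1$ be the first split layer that separates $x$ from $y$, and put $\mu=\min_{l<j}U_l(x,y)$. Suppose that $\mu\le H$ and that $L_l(x,y)\le e(x,y)$ for all $l<j$. Then
$$\mu\le D_1(x,y)\le\max(\mu,\ e(x,y)).$$

*Proof.* We have $D_j\ge H\ge\mu$ and $D_l\ge\min(U_l,D_{l+1})$, which gives the lower bound. At an index $l$ attaining $\mu$, we have $D_l\le\max(e,\mu)$. This bound passes to all smaller indices, because $D_{l-1}\le\max(e,D_l)$. ∎

### B.4 Theorem 4.4: Low Treewidth

Let $G$ realize $d$, and take $e=d$. Components always refer to the underlying undirected graph. Every nonempty $K\subseteq\mathcal X$ has a nonempty subset $S_K$ of at most $t+1$ vertices such that each component of $G[K]-S_K$ has at most $|K|/2$ vertices (Robertson and Seymour, 1986).

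We build one chain while refining a partition of $\mathcal X$ into *pieces*. Start with a single piece. Each round has two steps.

1. Append a layer that, on each piece $K$, is the hub layer for the singletons of $S_K$.
2. Replace each $K$ by the components of $G[K]-S_K$ and the singletons of $S_K$. Append the split layer for the new partition.

After $\lceil\log n\rceil$ rounds all pieces are singletons. The chain has depth $2\lceil\log n\rceil$ and width $t+1$, which gives the stated dimension.

Fix $x\ne y$. Until they are separated, they use the same hubs. So all earlier layers have $L_l\le d(x,y)\le U_l$.

Take a shortest path from $x$ to $y$, and consider the first round after which it does not lie in one piece. This is no later than the round that separates $x$ from $y$. Before this round the path lies in a piece $K$, and so it must meet $S_K$. The hub layer of this round therefore has $U=d(x,y)$. Thus $\mu=d(x,y)$, and Lemma B.1 gives $D_1(x,y)=d(x,y)$. ∎

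### B.5 Theorem 4.5: Planar Quasimetrics

Planar separators consist of a few paths, which may have many vertices. We first show that a whole path fits into a narrow layer. Choosing a few portals separately for each point, as distance labels do, need not preserve the bound $L\le e$. Instead we add the same small offsets for every point, and then discard only exits and entrances that have no effect.

**Lemma B.2 (Path Layer).** Let $e=\min(d,r)$ and $J=\lceil\log n\rceil$. For every directed path $\pi$ of length at most $r$, there is a layer of width at most $1+16J^2/\varepsilon$ such that
$$L(x,y)\le e(x,y),\qquad e(x,y)-\frac{\varepsilon r}4\ \le\ U(x,y)\ \le\ \min_{v\in\pi}\big(e(x,v)+e(v,y)\big).$$

*Proof.* List the path as $v_0,\dots,v_{2^J-1}$, repeating its last vertex if necessary. Let $\lambda_q$ be the length of the path up to $v_q$. Define
$$F_x(q)=\min_{i\le q}\big(e(x,v_i)-\lambda_i\big),\qquad G_x(q)=\min_{j\ge q}\big(e(v_j,x)+\lambda_j\big).$$
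Then $F_x$ is nonincreasing with values in $[-r,r]$, and $G_x$ is nondecreasing with values in $[0,2r]$.

Put $\eta=\varepsilon r/(8J)$, and let $|q|$ be the number of ones in the binary expansion of $q$. First give $x$ all $2^J$ exits and entrances
$$a_q(x)=\big(-F_x(q)+\eta(J-|q|),\ -Hq\big),\qquad b_q(x)=\big(G_x(q)-\eta|q|,\ -Hq\big).$$

*The bounds.* The triangle inequality gives $F_x-F_y\le e(x,y)$ and $G_y-G_x\le e(x,y)$. The offsets do not depend on $x$, so matching equal indices gives $L\le e$.

If $q>q'$, then $\sigma(a_q(x),b_{q'}(y))\ge H\ge e(x,y)$. If $q\le q'$, then $F_x(q)+G_y(q')\ge e(x,y)$, because $e(v_i,v_j)\le\lambda_j-\lambda_i$ for $i\le j$. The offsets subtract between 0 and $2J\eta=\varepsilon r/4$ from this sum. This proves the lower bound on $U$. For the upper bound, take $q=q'$ and use $F_x(q)+G_y(q)\le e(x,v_q)+e(v_q,y)$.

*Pruning.* For $q>0$, let $q^-$ be $q$ with its lowest 1-bit cleared. Then
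$$\sigma(a_{q^-}(x),a_q(x))=\max\big(0,\ F_x(q^-)-F_x(q)-\eta\big).$$
Delete $a_q(x)$ whenever this is 0. For a fixed position of the lowest 1-bit, the intervals $[q^-,q]$ are disjoint. Since $F_x$ drops by at most $2r$ in total, at most $2r/\eta$ of these exits survive. Counting $a_0(x)$, at most $1+2rJ/\eta=1+16J^2/\varepsilon$ exits remain.

For $q<2^J-1$, let $q^+$ be $q$ with its lowest 0-bit set. Then
$$\sigma(b_q(x),b_{q^+}(x))=\max\big(0,\ G_x(q^+)-G_x(q)-\eta\big).$$
Delete $b_q(x)$ whenever this is 0. The same count applies.

By iterating $q\mapsto q^-$, every deleted exit is at $\sigma$-distance 0 *from* a surviving exit. Likewise, every deleted entrance has $\sigma$-distance 0 *to* a surviving entrance. So $L$ vanishes in both directions between the full block and the pruned block. By (1) and the triangle inequality for $L$, pruning changes no value of $L$ or $U$. ∎

We also need the following separator theorem (Thorup, 2004). In a connected planar graph with a rooted spanning tree and nonnegative vertex weights, there are three tree paths from the root whose removal leaves only components of at most half the total weight.

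*Proof of Theorem 4.5.* Let the planar digraph $G$ realize $d$. Rescale so that positive distances lie in $[1,\Phi]$, and take $H=2\Phi$. We build one chain for each scale $r\in\{1,2,4,\dots,2^{\lceil\log\Phi\rceil}\}$ and each residue $c$ modulo 7. Let $e=\min(d,r)$. Let $G_r$ be $G$ without its edges of length greater than $r$.

**Levels.** Following Thorup, choose a root $v_0$ in each component of $G_r$. Level 0 consists of the vertices $v$ with $d(v_0,v)\le r$. For $i\ge1$, let $\Lambda$ be the union of the earlier levels. Level $i$ consists of the remaining vertices $v$ with $d(v,\Lambda)\le r$ if $i$ is odd, and with $d(\Lambda,v)\le r$ if $i$ is even. The levels have two properties.

1. If $d(x,y)\le r$, then $x$ and $y$ lie in the same component and their levels differ by at most 2. Indeed, $y$ is taken by the first even step after $x$, and $x$ is taken by the first odd step after $y$. In particular, every vertex receives a level.
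2. Each component has a rooted spanning tree in which every path from the root meets each level in at most one directed path, of length at most $r$. To build it, attach each even level by a shortest-path forest out of $\Lambda$, using $v_0$ for level 0. Attach each odd level by a shortest-path forest into $\Lambda$.

Let $S$ be the set of vertices whose level is $c$ or $c+1$ modulo 7. By property 1, each component of $G_r-S$ lies within five consecutive levels.

**The chain.** Begin with a cap layer. Follow it with the hub layer for the single set $S$, or a second cap layer if $S$ is empty. The initial pieces are the components of $G_r-S$ and the singletons of $S$. Append their split layer.

Then perform $\lceil\log n\rceil$ rounds. For each piece $K$, apply the separator theorem to the component of $G_r$ containing it, with weight 1 on $K$ and 0 elsewhere. By property 2, the three tree paths meet the levels of $K$ in at most 15 directed paths of length at most $r$.

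Append 15 layers that, on each $K$, are the path layers for these paths, repeated if necessary. Split $K$ into the singletons on these paths and the components of the rest of $G_r[K]$. Each such component has at most $|K|/2$ vertices. Append the split layer for the new partition.

At the end all pieces are singletons. There are $O(\log(2\Phi))$ chains, each of depth $O(\log n)$ and width $O(\varepsilon^{-1}\log^2n)$. This gives the stated dimension.

Fix $x\ne y$. In every chain, the layers before their separation have $L\le e$, and the cap layer gives $\mu\le r\le H$. So Lemma B.1 applies.

**No chain overestimates.** If $d(x,y)>r$, then $\mu\le r<d(x,y)$. Otherwise a shortest path from $x$ to $y$ lies in $G_r$. If it meets $S$, the hub layer has $U\le d(x,y)$. If it avoids $S$, it starts inside one piece. As in Appendix B.4, it then meets a separating path of its piece before $x$ and $y$ are split, and that path layer has $U\le d(x,y)$. In all cases $\mu\le d(x,y)$, so $D_1(x,y)\le d(x,y)$.

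**Some chain is accurate.** Choose $r$ with $r/2<d(x,y)\le r$. Choose $c$ so that the level of $x$ is $c+4$ modulo 7. By property 1, no vertex of $S$ is within distance $r$ from $x$. So the hub layer has $U\ge r$. The cap layers and the earlier split layers also have $U\ge r$. By Lemma B.2, every earlier path layer has $U\ge d(x,y)-\varepsilon r/4$. Hence
$$D_1(x,y)\ge\mu\ge(1-\varepsilon/2)\,d(x,y).$$

The maximum over chains therefore lies between $(1-\varepsilon/2)\,d$ and $d$. Its distortion is at most $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎
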